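# Fairness of Exposure in Online Restless Bandits: Every Merged State Costs a Factor N/K

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless multi-armed bandit (RMAB) policy is fair in exposure if it pulls each arm in proportion to its merit. Sood, Jain and Gujar measure merit by the steady-state gain from always pulling an arm instead of never pulling it, and obtain $O(\sqrt{T\ln T})$ fairness regret for fully observed two-state arms. In applications, including their case study, the two states come from merging states of a larger model. We determine how far the guarantee extends to such arms. With $N$ arms, $K\le N/2$ pulls per step, $m$ merges, and $T\ge\max\{H,(N/K)\sqrt H\}$ episodes of length $H$, the minimax fairness regret is

$$\Theta\Big(\min\Big\{(N/K)^{m+1/2}\sqrt{T/H},\ \big(N/(KH)\big)^{1/3}T^{2/3}\Big\}\Big).$$

The exponent is the same whichever states are merged. It rises to $m+1$ if only pulled arms are observed. If the number of merged states is unbounded, any learner that keeps $\tilde O(\sqrt T)$ regret on two-state arms suffers $\tilde\Omega(T^{3/4})$ on merged arms, and this is tight.

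## 1 Introduction

*Restless bandits* model the allocation of a scarce intervention among individuals whose condition changes whether or not they are served. In a health programme, the arms are patients and a pull is a call from a health worker. A policy that maximizes total reward may never call some patients, which has motivated work on fair policies.

Sood, Jain and Gujar [20] ask that each patient be called in proportion to a merit, which depends on the patient's long-run benefit from being called at every step. This benefit refers to a schedule that a fair policy never follows. Their algorithm, MF-RMAB, can still learn it because the state is fully observed: isolated calls reveal the transition matrix, and the matrix determines the steady state.

A recorded label such as *good* usually covers several conditions. The sleep-apnoea (CPAP) study in [20], for instance, merges two states of the three-state model of Kang et al. [13], and then simulates the reduced two-state chain. A patient who follows the three-state model generally produces labels that are not Markov. Isolated calls then no longer determine the merit. The learner needs streaks of calls to one patient, and a fair policy with a small budget rarely produces them.

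We find the exact order of this cost. Our contributions are the following.

- We prove a fairness regret lower bound for every learner and every way of merging states, and match it up to a constant factor. Each merge multiplies the square-root rate by $N/K$. With one merge, the optimal regret grows as $T^{2/3}$ for the first $(N/K)^7$ steps.
- We show that observing only the pulled arms costs a further factor $\sqrt{N/K}$. We also determine how long each sampled arm must be held to remove these costs.
- When the number of merged states is unbounded, we find the optimal trade-off, up to logarithms, between regret on two-state arms and regret on merged arms.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the hard arms and the algorithm, which Section 5 analyses. Section 6 works through examples, including one on which MF-RMAB has linear regret.

## 2 Related Work

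### 2.1 Restless Bandits and Hidden States

Whittle [24] introduced RMABs, and optimistic methods learn them online [18, 22]. Mate et al. [16] introduced *collapsing* bandits, in which only pulled arms are observed. Hira et al. [11] study reward regret in Markovian bandits with unobservable states.

Estimating a merit is an off-policy evaluation problem. Glynn et al. [8] and Farias et al. [5] treat it for observed states. The closest work with hidden states is by Hu and Wager [12]. They find a minimax estimation rate slower than the parametric one when only mixing and overlap are assumed. Our importance weighting over short windows and the delayed-effect idea in Theorem 5.9 come from their work. Their sampling policy is given, whereas our learner chooses its policy and pays for unfairness.

Gilbert [7] showed that the law of a stationary function of a Markov chain is determined by $2m+2$ consecutive labels, in our notation. That window length is therefore not new. We need a Lipschitz version that is uniform over the model class, and matching hard examples with positive transitions for every partition of the states.

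### 2.2 Fairness in MAB

Wang et al. [23] introduced merit-proportional exposure and fairness regret, and Chen et al. [4] extended them to semi-bandits. Sharma et al. [19] prove an $\Omega(T^{2/3})$ bound for Shapley-type merits under full-bandit feedback. Their learner must either make unfair informative queries or remain uninformed. We use the same dichotomy. Here, however, fair play also produces informative events, and their frequency sets the rate.

### 2.3 Fairness in RMAB

Herlihy et al. [10] plan with bounds on pull probabilities, and Li and Varakantham [15] require periodic pulls. The fairness regret bound of [20] covers one pull per step and two observed states, and comes without a lower bound. We know of no earlier fairness regret bound for merged or collapsing arms.

## 3 Preliminaries

There are $N$ independent arms and a budget $1\le K\le N/2$. Write $M=N/K$. The arms share a state space $\mathcal S$ of size $S$. Arm $i$ has unknown transition probabilities $P_i(s,a,s')$, where $a=1$ is a pull and $a=0$ is an idle step. As in [20], they are *non-degenerate*: all are at least a known $\epsilon\in(0,1/S)$.

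A known partition divides $\mathcal S$ into classes, and the *label* of a state is its class. If $\mathcal Y$ is the set of labels, the *number of merges* is
$$m=S-|\mathcal Y|.$$
The reward $\mathcal R:\mathcal S\to[0,1]$ is known, non-constant, and depends only on the label. We treat it as a column vector. Let $D_y$ be the diagonal matrix that indicates class $y$.

There are two kinds of feedback. If $z=0$, the current labels of all arms are seen at every step. If $z=1$ (collapsing arms), an arm shows its label only when it is pulled, before it moves.

Before each episode $t\le T$, the learner chooses from its observations a distribution $\pi^t$ supported on at least $K$ arms. A *draw* selects $K$ arms from $\pi^t$, successively and without replacement. Let $q_i^t$ be the probability that a draw includes arm $i$. The selected arms are pulled for $b$ steps, and then a fresh draw is made. An episode has $H$ steps, where $b$ divides $H$. The setting of [20] is $S=2$, $m=0$, $z=0$, $b=1$.

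Initial states are uniform. Between episodes, states either carry over or are restarted uniformly. With restarts, our upper bounds assume $H\ge 2Sb$.

### 3.1 Merit and Fairness Regret

Let $f(P,a)$ be the stationary mean reward when action $a$ is always taken. Following [20], define
$$\mu_i^*=f(P_i,1)-f(P_i,0),\qquad \pi_i^*=\frac{g(\mu_i^*)}{\sum_j g(\mu_j^*)},\qquad FR^T=\sum_{t=1}^T\|\pi^t-\pi^*\|_1 .$$
For $K>1$, this is the regret used in the experiments of [20]. The merit function $g$ satisfies two conditions on $[-1,1]$.

**Condition 3.1.** $g\ge\gamma>0$.

**Condition 3.2.** There are $L\ge L_0>0$ with $L_0(\mu'-\mu)\le g(\mu')-g(\mu)\le L(\mu'-\mu)$ for all $\mu\le\mu'$.

Only $L_0$ is an addition to [20]. Lower bounds need some such condition, since a constant $g$ allows zero regret. The exponential merits of [20] satisfy it.

Our rates are governed by
$$\kappa=\Big\lceil\frac{2m+1+z}{b}\Big\rceil .$$
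Unless stated otherwise, positive constants $c,C,c_1,\dots$ depend only on $S,\epsilon,\mathcal R,b,g$. They do not depend on $N,K,H,T$.

## 4 Methodology

### 4.1 Defining the Hard Arms

We place the unknown parameter at the far end of a ladder of hidden directions. Its effect reaches the labels only after $m$ steps up, one step at the top, and $m$ steps down. Jacobi matrices match moments in Gaussian quadrature by the same mechanism [9].

Let $\bar r$ be the average entry of $\mathcal R$. Put $\sigma=\|\mathcal R-\bar r\mathbf 1\|_2$ and $\phi_0=(\mathcal R-\bar r\mathbf 1)/\sigma$. For each class, choose an orthonormal basis of the zero-sum vectors supported on that class. List all these vectors as $\phi_1,\dots,\phi_m$. Then $\phi_0,\dots,\phi_m$ are orthonormal and orthogonal to $\mathbf 1$.

Let $\eta=(1/S-\epsilon)/4\le 1/8$. For $0\le\Delta\le\eta$, define
$$J_\Delta=\eta\sum_{j=1}^m\big(\phi_{j-1}\phi_j^\top+\phi_j\phi_{j-1}^\top\big)+\Delta\,\phi_m\phi_m^\top,\qquad A_\Delta=\tfrac1S\mathbf 1\mathbf 1^\top+\eta\,\mathbf 1\phi_0^\top+J_\Delta .$$
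The rows of $A_\Delta$ sum to one. Since $\|J_\Delta\|_2\le3\eta$, its entries are at least $1/S-4\eta=\epsilon$. The arm $P^\Delta$ moves by $A_\Delta$ when pulled, and moves to a uniform state when idle.

### 4.2 Estimating the Merit

A *phase* is a sequence of $\tau$ episodes with one policy. Cut it into as many disjoint windows of $2S$ draws as possible, say $W$. With restarts, keep each window inside an episode.

Fix an arm with inclusion probability $q\in(0,1)$. Let $Y_{w,j}$ be its label $j$ steps after the start of window $w$. For $0\le j\le 2m+1$, define
$$\hat F_j(y,y')=\frac1W\sum_w\frac{\mathbb 1\{\text{selected in the first }\kappa\text{ draws of }w\}}{q^\kappa}\,\mathbb 1\{Y_{w,0}=y,\ Y_{w,j}=y'\}.$$
For $0\le j\le 2S-2$, define
$$\hat u_j=\frac1W\sum_w\frac{\mathbb 1\{\text{first selected in draw }j+1\text{ of }w\}}{q(1-q)^j}\,\mathcal R(Y_{w,jb}).$$
Both use only observed labels, because $\kappa b\ge 2m+1+z$.

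Consider a candidate arm with pull matrix $A$, idle matrix $\bar A$, and start distribution $\beta$ (a row vector). It predicts the values
$$F_j(y,y')=\beta D_yA^jD_{y'}\mathbf 1,\qquad u_j=\beta\bar A^{\,bj}\mathcal R. \tag{1}$$
Among candidates $(A,\bar A,\beta)$ with all entries at least $\epsilon$, choose one that minimizes the largest discrepancy from the statistics above. The estimate $\hat\mu$ is its value of $f(\cdot,1)-f(\cdot,0)$. If $W=0$, set $\hat\mu=0$.

### 4.3 The Algorithm

Write $\pi(\hat\mu)$ for the distribution proportional to $(g(\hat\mu_i))_i$.

> **Algorithm 1.** Run the schedule whose bound in Theorem 5.7 is smaller, and stop after $T$ episodes.
>
> **Schedule A.**
> 1. Use phases of $1,2,4,\dots$ episodes, and play uniformly in the first.
> 2. In each later phase play $\pi(\hat\mu)$, with $\hat\mu$ estimated from the preceding phase.
>
> **Schedule B.**
> 1. Cover the arms by $\lceil M/2\rceil$ sets of size $2K$.
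> 2. Play uniformly on each set for a phase of $\tau=\lceil(T^2/(M^2H))^{1/3}\rceil$ episodes, and estimate its arms.
> 3. Play $\pi(\hat\mu)$ from then on.

## 5 Theoretical Results

### 5.1 The Lower Bound

We first bound what a learner can find out about an arm that reveals itself only during streaks of pulls.

**Definition 5.1.** A pair of arms $(P,P')$ is *$(k,\xi)$-concealed* if the following holds for every action sequence. The two conditional laws of each observed label, given the arm's earlier observed labels,

1. are equal unless the last $k$ transitions leading to that label were all pulls, and
2. have KL divergence at most $\xi$, with $P$ as the first argument.

**Lemma 5.2.** Let two instances differ only in arm $i$, by a $(k,\xi)$-concealed pair. Let $\mathbb P,\mathbb P'$ be the laws of a learner's history, and put $r=\lceil(k+z)/b\rceil$. For every $p\in(0,1]$,
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\xi H\Big(Tp^r+(1+p+\dots+p^{r-1})\,\mathbb E\sum_{t=1}^T(q_i^t-p)_+\Big).$$

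*Proof.* The likelihood of a history is a product of one factor for the learner and one for each arm. By the chain rule, only labels of arm $i$ that follow $k$ consecutive pulls contribute, each at most $\xi$. If $z=1$, seeing such a label takes one more pull. So each contribution belongs to a distinct step that ends a streak of $k+z$ pulls, and such a streak spans at least $r$ draws.

Let $a_l$ be the expected number of draws that end a streak of at least $l$ selections of arm $i$, with $a_0=TH/b$. Then $\mathrm{KL}(\mathbb P\|\mathbb P')\le\xi b\,a_r$. Given the past, a draw in episode $t$ selects $i$ with probability at most $p+(q_i^t-p)_+$. Hence
$$a_l\le p\,a_{l-1}+\frac Hb\,\mathbb E\sum_t(q_i^t-p)_+ .$$
Iterating $r$ times proves the claim. ∎

The next proposition shows that the hard arms have different merits but are concealed.

**Proposition 5.3.** Let $\mu(\Delta)=f(P^\Delta,1)-f(P^\Delta,0)$. Then $c\Delta\le\mu(\Delta)-\mu(0)\le C\Delta$. Moreover, $P^0$ and $P^\Delta$ are $(2m+1,\ \Delta^2/(2\epsilon^4))$-concealed in either order.

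*Proof.* *Merit.* The stationary law $\varpi$ of $A_\Delta$ satisfies $\varpi=\frac1S\mathbf 1^\top+\eta\phi_0^\top+\varpi J_\Delta$. Since $J_\Delta\mathbf 1=0$,
$$\varpi=\tfrac1S\mathbf 1^\top+\eta\,\phi_0^\top(I-J_\Delta)^{-1},\qquad \mu(\Delta)=\sigma\eta\,\phi_0^\top(I-J_\Delta)^{-1}\phi_0 .$$
On the span of $\phi_0,\dots,\phi_m$, the matrix $I-J_\Delta$ is tridiagonal with off-diagonal entries $-\eta$. Differentiating and applying Cramer's rule gives
$$\frac{d\mu}{d\Delta}=\sigma\eta\big(\phi_0^\top(I-J_\Delta)^{-1}\phi_m\big)^2=\frac{\sigma\eta^{2m+1}}{\det(I-J_\Delta)^2}.$$
All eigenvalues of $I-J_\Delta$ lie in $[1/2,2]$, which proves the first claim.

*Short streaks.* After an idle step or a restart, the state is uniform and independent of the past. If $j$ pulls follow, the labels $y_0,\dots,y_j$ have probability
$$\tfrac1S\mathbf 1^\top D_{y_0}A_\Delta D_{y_1}\cdots A_\Delta D_{y_j}\mathbf 1. \tag{2}$$
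Under either feedback, $y_0,\dots,y_{j-1}$ are observed.

Let $V_l$ be spanned by the class indicators and $\phi_1,\dots,\phi_l$. Each $D_y$ preserves $V_l$, because each of $\phi_1,\dots,\phi_m$ is supported on one class. For $l<m$, both $A_\Delta$ and $A_\Delta^\top$ map $V_l$ into $V_{l+1}$, and $V_l$ is orthogonal to $\phi_m$.

Replace the factors $A_\Delta$ in (2) by $A_0$, one at a time. Each replacement changes the value by $\Delta(x^\top\phi_m)(\phi_m^\top x')$. Here $x$ and $x'$ are built from $\mathbf 1$ using the matrices $D_y$ and, between them, $j-1$ transition matrices or their transposes. If $j\le2m$, one of the two uses at most $m-1$ transition matrices and so is orthogonal to $\phi_m$. Thus (2) does not depend on $\Delta$ for $j\le 2m$. This gives property 1.

*Long streaks.* We use a standard filter-stability argument [1, 14]. For positive vectors let
$$\mathsf d(\alpha,\alpha')=\max_s\ln\frac{\alpha_s}{\alpha'_s}-\min_s\ln\frac{\alpha_s}{\alpha'_s}.$$
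By Birkhoff's theorem [3], multiplication by a matrix with entries in $[\epsilon,1]$ contracts $\mathsf d$ by the factor $(1-\epsilon)/(1+\epsilon)$. Restriction to a class does not increase $\mathsf d$. Corresponding entries of $A_\Delta$ and $A_0$ have log-ratio at most $\Delta/\epsilon$ in absolute value.

Let $\mathsf d_j$ be the distance between the two conditional laws of the state after $j$ pulls, given $y_0,\dots,y_{j-1}$. Then $\mathsf d_0=0$ and
$$\mathsf d_{j+1}\le\frac{1-\epsilon}{1+\epsilon}\,\mathsf d_j+\frac{2\Delta}\epsilon,$$
so $\mathsf d_j\le2\Delta/\epsilon^2$ for all $j$. Hoeffding's lemma applied to $\ln(\alpha'/\alpha)$ gives $\mathrm{KL}(\alpha\|\alpha')\le\mathsf d(\alpha,\alpha')^2/8$. Passing from states to labels cannot increase the divergence. This gives property 2. ∎

We can now prove the lower bound. It includes $H=1$, where the learner may react to every observation.

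**Theorem 5.4.** For every partition, every $N,K,H,T$ and every learner, some non-degenerate instance has
$$\mathbb E\,FR^T\ge c\,\min\Big\{T,\ \sqrt{M^\kappa T/H},\ (MT^2/H)^{1/3}\Big\}.$$

*Proof.* We follow Assouad's method [2]. For a small constant $c_1\le\eta$, put
$$\Delta=c_1\min\Big\{1,\ \sqrt{M^\kappa/(TH)},\ (M/(TH))^{1/3}\Big\}.$$
In instance $v\in\{0,1\}^N$, arm $i$ is $P^{v_i\Delta}$. Let $\bar R$ be the expected regret averaged over $v$. We must show $\bar R\ge cT\Delta$, so we may assume $\bar R\le T\Delta$.

Write $g_0=g(\mu(0))$ and $g_1=g(\mu(\Delta))$. For small $c_1$ we have $g_1\le2g_0$. Then $\pi_i^*\le2/N$, and any set of at least $N/2$ arms has $\pi^*$-mass at least $1/3$.

*Extra pulls cost regret.* Let $p=\min\{1,12/M\}$. We claim that every policy $\pi$, with inclusion probabilities $q_i$, satisfies
$$\sum_i(q_i-p)_+\le6K\|\pi-\pi^*\|_1. \tag{3}$$
This is clear if $p=1$. It also holds if $\|\pi-\pi^*\|_1>1/3$, since $\sum_iq_i=K$. Otherwise, the arms that remain before each of the $K$ selections have $\pi$-mass at least $1/3-1/6=1/6$. Hence
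$$q_i\le6K\pi_i\le12/M+6K|\pi_i-\pi_i^*|,$$
which proves (3).

*The learner has little information.* Let $v^i$ be $v$ with coordinate $i$ flipped. By Lemma 5.2, Proposition 5.3 and (3), the average of $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^i})$ over $v$ and $i$ is at most
$$\frac{\Delta^2H}{2\epsilon^4}\Big(T\Big(\frac{12}M\Big)^\kappa+\frac{6\kappa\bar R}M\Big)\le\frac{12^\kappa c_1^2+6\kappa c_1^3}{2\epsilon^4}.$$
For small $c_1$ this is at most $1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

*Little information costs regret.* Let $Z=\sum_{j\ne i}g_{v_j}\ge g_0$. Flipping coordinate $i$ changes $\pi_i^*$ by
$$\frac{(g_1-g_0)Z}{(g_0+Z)(g_1+Z)}\ge\frac{g_1-g_0}{2Ng(1)}\ge\frac{c_2\Delta}N .$$
Therefore, for every $t$,
$$\mathbb E_v|\pi_i^t-\pi_i^*(v)|+\mathbb E_{v^i}|\pi_i^t-\pi_i^*(v^i)|\ge\frac{c_2\Delta}N\big(1-\mathrm{TV}(\mathbb P_v,\mathbb P_{v^i})\big). \tag{4}$$
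Summing over $i$ and $t$ and averaging over $v$ gives $\bar R\ge c_2T\Delta/4$. ∎

### 5.2 A Matching Upper Bound

The next lemma shows that the steady state depends stably on short windows, even when the hidden transitions cannot be identified. Part (b) uses the Mori–Zwanzig projection [17, 25].

**Lemma 5.5.** Let $A,A'$ be stochastic matrices and $\beta,\beta'$ distributions on $\mathcal S$, all with entries at least $\epsilon$. Let $f,f'$ be the stationary mean rewards, and define $F_j,F_j'$ by (1). Then

(a) $|f-f'|\le C\max_{0\le j\le2S-2}|\beta A^j\mathcal R-\beta'A'^j\mathcal R|$;

(b) $|f-f'|\le C\max_{0\le j\le2m+1}\|F_j-F_j'\|_\infty$.

*Proof.* (a) On zero-sum row vectors, $A$ contracts the $\ell_1$ norm by the factor $1-S\epsilon$. Let $\chi$ be the characteristic polynomial of this restriction. It has degree $S-1$, and its roots have modulus at most $1-S\epsilon$. Define $\chi'$ likewise, and write $Q=\chi\chi'=\sum_jQ_jx^j$.

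If $\varpi$ is the stationary law of $A$, then $\beta A^j\mathcal R-f=(\beta-\varpi)A^j\mathcal R$. The Cayley–Hamilton theorem therefore gives
$$\sum_jQ_j\big(\beta A^j\mathcal R-\beta'A'^j\mathcal R\big)=Q(1)(f-f').$$
Finally, $|Q(1)|\ge(S\epsilon)^{2S-2}$ and $\sum_j|Q_j|\le2^{2S-2}$.

(b) Call the maximum $\delta$. Let $U$ be the $S\times|\mathcal Y|$ matrix of class indicators. Let row $y$ of $\Lambda$ be $\beta$ conditioned on class $y$. Then $\Lambda U=I$, and $\Pi=I-U\Lambda$ is a projection of rank $m$ with $\Pi U=0$. Put
$$G_j=\Lambda A^jU=F_0^{-1}F_j,\qquad Z_l=\Lambda A(\Pi A)^{l-1}U,$$
and define primed versions likewise. The matrix $F_0$ is diagonal with entries at least $\epsilon$, so $\|G_j-G_j'\|_\infty\le C\delta$ for $j\le2m+1$.

Iterating the identity $A^jU=AUG_{j-1}+A\Pi A^{j-1}U$ gives
$$G_j=\sum_{l=1}^jZ_lG_{j-l}\quad(j\ge1),\qquad G_0=I. \tag{5}$$
Thus $(Z_1,\dots,Z_j)$ and $(G_1,\dots,G_j)$ are polynomial functions of each other. For $j\le 2S-2$ they range over bounded sets, since $\|\Pi A\|_\infty\le2$. Hence $\|Z_l-Z_l'\|_\infty\le C\delta$ for $l\le2m+1$.

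Let $\psi$ be the characteristic polynomial of $\Pi A$ restricted to the range of $\Pi$. It is monic of degree $m$, its roots have modulus at most $2$, and $\psi(\Pi A)\Pi A=0$. So the sequence $(Z_l-Z_l')_{l\ge2}$ obeys the recurrence with polynomial $\psi\psi'$. This recurrence is monic, of order $2m$, and has bounded coefficients. Its initial values, $l=2,\dots,2m+1$, are at most $C\delta$. (If $m=0$, the sequence is zero.)

It follows that $\|Z_l-Z_l'\|_\infty\le C\delta$ for all $l\le2S-2$. By (5), the same holds for $G_j-G_j'$ and hence for $F_j-F_j'$. Since $\beta A^j\mathcal R=\sum_{y,y'}F_j(y,y')\mathcal R(y')$, part (a) applies. ∎

This bounds the error of the estimated merit.

**Theorem 5.6.** Suppose the policy of a phase of $\tau$ episodes is determined by earlier steps and includes arm $i$ with probability $q\in(0,1)$. Conditionally on those steps,
$$\mathbb E|\hat\mu_i-\mu_i^*|\le\frac C{\sqrt{\tau H\,q^\kappa(1-q)^{2S}}}.$$

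*Proof.* If $W=0$, then $\tau H<2Sb$ and the bound is trivial. Otherwise $W\ge\tau H/(4Sb)$.

Let $\beta_w$ be the law of the arm's state at the start of window $w$, given all true states and actions at earlier steps. It is uniform or a row of $P_i$. So $\bar\beta=\frac1W\sum_w\beta_w$ has entries at least $\epsilon$.

The draws within a window are independent of the past and of each other. Under the same conditioning, summand $w$ of each statistic therefore has the mean in (1), computed with the true matrices and $\beta=\beta_w$. Its second moment is at most $q^{-\kappa}(1-q)^{-2S}$. The centred summands are martingale differences, and the number of statistics is bounded. Hence the candidate made of the true matrices and $\bar\beta$ has a largest discrepancy $\delta$ with
$$\mathbb E\delta\le C\big(Wq^\kappa(1-q)^{2S}\big)^{-1/2}.$$

The chosen candidate fits at least as well, so the predictions of the two differ by at most $2\delta$. Apply Lemma 5.5(b) to the pull matrices. Apply Lemma 5.5(a) to the $b$-th powers of the idle matrices, which have entries at least $\epsilon$ and unchanged stationary laws. ∎

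We next turn estimation error into regret.

**Theorem 5.7.** On every non-degenerate instance, Schedule A has $\mathbb E\,FR^T\le C(1+\sqrt{M^\kappa T/H})$, and Schedule B has $\mathbb E\,FR^T\le C(M+(MT^2/H)^{1/3})$.

*Proof.* As in [20, 23], Conditions 3.1 and 3.2 give
$$\|\pi(\hat\mu)-\pi^*\|_1\le\frac{2\sum_i|g(\hat\mu_i)-g(\mu_i^*)|}{\sum_i g(\hat\mu_i)}\le\frac{2L}{N\gamma}\sum_i|\hat\mu_i-\mu_i^*|. \tag{6}$$

In Schedule A, any two weights are within a factor $\Gamma=g(1)/\gamma$. So each selection picks a given remaining arm with probability between $1/(\Gamma N)$ and $\Gamma/(\Gamma+N-K)$. Hence
$$q\ge1-e^{-1/(\Gamma M)}\ge\frac1{2\Gamma M},\qquad 1-q\ge\Big(1+\frac\Gamma{N-K}\Big)^{-K}\ge e^{-\Gamma}.$$
The first phase costs at most $2$. By (6) and Theorem 5.6, the phase of length $2^j$ costs at most $C2^j\sqrt{M^\kappa/(2^{j-1}H)}$. Summing over $2^j\le T$ gives the first bound.

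In Schedule B, every estimate uses $q=1/2$. The regret is at most $2M\tau+CT/\sqrt{\tau H}$, and the choice of $\tau$ gives the second bound. ∎

For $T\ge\max\{H,M\sqrt H\}$, the additive terms in Theorem 5.7 are absorbed, and the term $T$ in Theorem 5.4 is redundant. The two bounds then agree.

**Corollary 5.8.** For $T\ge\max\{H,M\sqrt H\}$, the minimax expected fairness regret is
$$\Theta\Big(\min\Big\{\sqrt{M^\kappa T/H},\ (MT^2/H)^{1/3}\Big\}\Big).$$
The square-root term is the smaller one exactly when $TH\ge M^{3\kappa-2}$.

For $b=1$, the exponent of $M$ in the square-root term is $m+(1+z)/2$. Fully observed arms have exponent $1/2$ for every $S$, so the cost comes from merging and not from the number of states. Holding each draw leaves the marginal pull probabilities unchanged, and it restores the exponent $1/2$ if and only if $b\ge2m+1+z$.

### 5.3 An Unknown Number of Merges

Suppose now that the learner sees good and bad labels but does not know how many states lie behind them. Take $b=1$, $z=0$, no restarts, labels in $\{0,1\}$, and reward equal to the label. Let $\mathcal C_\theta$ contain all instances, with any $S$ and any partition into two classes, whose transition probabilities are at least $\theta/S$. In this subsection, constants depend only on $N,K,H,\theta,g$.

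**Theorem 5.9.** Let $\theta\in(0,1)$ satisfy $(1-\theta)^2>K/N$. Let $T$ be large and $\sqrt T\le B\le T$.

(a) Suppose a learner has expected regret at most $B$ on the two-state instance whose transition probabilities all equal $1/2$. Then it has expected regret at least $cT/\sqrt B-B$ on some instance in $\mathcal C_\theta$.

(b) Some learner has expected regret $O(B)$ on all two-state instances in $\mathcal C_\theta$, and $O(B+T\sqrt{\ln T/B})$ on all of $\mathcal C_\theta$.

*Proof.* (a) Put $\rho=1-\theta$ and fix $p\in(K/N,\rho^2)$. Let $k$ be the least integer with $p^k\le1/B$. For a small constant $c_1$, put $\Delta=c_1/\sqrt B$ and $\delta=\Delta\rho^{-k}$. Since $\ln\rho/\ln p<1/2$ and $k=O(\ln B)$, we have $\delta\le1/(4k)$ for large $T$.

Consider an arm whose state is a string of $k$ bits, labelled by its first bit. An idle step redraws the string uniformly. A pull does the same with probability $\theta$. Otherwise the pull *shifts*: it drops the first bit and appends a bit that equals $1$ with probability $1/2+\delta$.

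Given the pattern of shifts and redraws, the labels are independent. A label has mean $1/2+\delta$ if the last $k$ transitions were shifts, and mean $1/2$ otherwise. So the arm has $\mu^*=\delta\rho^k=\Delta$. The unbiased version, with $\delta=0$, shows independent fair bits, exactly as a two-state arm of the statement does. We compare the instance in which all arms are unbiased with the one in which only arm 1 is biased.

Suppose the last $k$ actions on the biased arm were pulls, and condition on the pattern before them. The pattern of these $k$ steps affects the law of at most $k$ observed labels. Each of those labels has likelihood in $[1/2-\delta,1/2+\delta]$. So the posterior probability of $k$ shifts is at most
$$\rho^k\Big(\frac{1+2\delta}{1-2\delta}\Big)^k\le4\rho^k .$$
The next label thus has mean $1/2+x$ with $0\le x\le\min\{4\Delta,1/4\}$. Its divergence is $-\frac12\ln(1-4x^2)\le64\Delta^2$. The unbiased and biased arms are therefore $(k,64\Delta^2)$-concealed.

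In the unbiased instance, $\pi^*$ is uniform. The inclusion probability $q_1$ is continuous at the uniform policy, where it equals $K/N<p$. Hence $(q_1-p)_+\le C\|\pi-\pi^*\|_1$ for every policy $\pi$. Also $Tp^k\le T/B\le B$. Lemma 5.2 bounds the total divergence by $C\Delta^2B$, which is at most $1/2$ for small $c_1$. The two values of $\pi_1^*$ differ by at least $c\Delta$. As in (4), the two expected regrets sum to at least $cT\Delta/2$.

(b) For each arm, spend $\lceil B\rceil$ episodes on a fixed $K$-set that contains it, and as many on one that does not. For a matrix $A$ of the class with stationary reward $f$, the vector $v=\sum_{j\ge0}(A^j\mathcal R-f\mathbf 1)$ satisfies $\|v\|_\infty\le1/\theta$ and $\mathcal R-f\mathbf 1=v-Av$. The centred reward sum is therefore a martingale with increments at most $2/\theta$, plus a term at most $2/\theta$. By Azuma's inequality, the time averages give intervals in $[-1,1]$ of length $O(\sqrt{\ln T/B})$ that contain all $\mu_i^*$ with probability at least $1-1/T$.

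Then run Schedule A for two states with $\epsilon=\theta/2$, and project each estimate onto its interval. The exploration costs $O(B)$, and failure of the intervals costs at most $2$ in expectation. When the intervals are correct, projection does not increase any error, so the proof of Theorem 5.7 gives the two-state bound. Every error is also at most the interval length, so (6) gives the general bound. ∎

Thus exponent $\alpha\in[1/2,2/3]$ on two-state arms is compatible with exponent $1-\alpha/2$ on merged arms, and with nothing smaller. In particular, a learner that keeps the $O(\sqrt{T\ln T})$ rate of [20] in expectation has regret $\Omega(T^{3/4}/\ln^{1/4}T)$ on $\mathcal C_\theta$.

## 6 Worked Examples

The examples below are exact calculations. We report no simulations.

### 6.1 Rates

Table 1 evaluates Corollary 5.8 for good and bad labels with $b=1$.

| Arms | Feedback | Square-root rate | Applies once $TH$ exceeds |
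|---|---|---|---|
| Two states, as in [20] | all arms | $M^{1/2}\sqrt{T/H}$ | $M$ |
| Two states | pulled arms | $M\sqrt{T/H}$ | $M^4$ |
| Three states, two merged | all arms | $M^{3/2}\sqrt{T/H}$ | $M^7$ |
| Three states, two merged | pulled arms | $M^{2}\sqrt{T/H}$ | $M^{10}$ |

*Table 1: Minimax fairness regret up to constants, with $M=N/K$.*

### 6.2 Two Patients

Let state 0 be bad, and merge states 1 and 2 as good. An idle patient's state is redrawn from $\nu=(0.6,0.1,0.3)$. A call keeps the patient in state $s$ with probability $\lambda_s$, and otherwise the state is redrawn. Patient I has $\lambda=(0,0,0.6)$ and patient II has $\lambda=(0,0.9,0.3)$.

Split a streak of $j$ calls that follows an idle step at its redraws. This shows that the law of its labels depends only on the sums $\nu_1\lambda_1^l+\nu_2\lambda_2^l$ with $l\le j$. For $l=0,1,2$, both patients give $0.4$, $0.18$ and $0.108$. So only streaks of three or more calls distinguish them.

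If calls come independently with probability $p$, the stationary law is proportional to $\nu_s/(1-p\lambda_s)$. The two values of $\mu^*$ are therefore $17/29-2/5\approx0.186$ and $50/71-2/5\approx0.304$. With $g(\mu)=e^{3\mu}$, as in [20], patient II is owed about 42% more calls.

### 6.3 MF-RMAB After One Merge

MF-RMAB fits a two-state chain to the observed transition counts, adds vanishing confidence radii, and plays the resulting fair policy. One merge is enough to defeat this approach. This does not contradict [20], whose arms have exactly two states.

**Proposition 6.1.** Take $K=1$, $b=1$, $z=0$ and no restarts. Let arm 1 be patient I, and let the other arms have $\lambda=0$. Then MF-RMAB, run on the labels, has $\liminf_{T\to\infty}\mathbb E\,FR^T/T>0$.

*Proof.* First suppose that $\pi^*$ is played throughout, and put $p=\pi_1^*\in(0,1)$. The stationary mean of $\lambda_s$ over the good states of arm 1 is $\bar\lambda=1.8/(4-0.6p)$. Its empirical good-to-good frequency under pulls tends to $0.4+0.6\bar\lambda$. All other frequencies of moving to good tend to $0.4$. The fitted value of $\mu_1$ thus tends to
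$$\frac{0.4}{1-0.6\bar\lambda}-0.4 .$$
This is strictly increasing in $p$ and equals $\mu_1^*$ only at $p=1$. The other arms are fitted correctly. So the fitted policy converges to a limit different from $\pi^*$.

Now suppose that MF-RMAB has $\mathbb E\,FR^T=o(T)$ along a subsequence. Couple its run with the run under $\pi^*$, so that the expected number of differing draws is $H\,\mathbb E\,FR^T/2$. At every step, the two copies of an arm can be redrawn to the same state with probability at least $0.4$. Equal copies stay equal while their actions agree. So the two runs differ at $o(T)$ steps in expectation.

Their transition counts then differ by $o(T)$ in probability, uniformly over $t\in[T/2,T]$. On these episodes, $\pi^t$ converges in probability to the wrong limit found above. This contradicts $\mathbb E\,FR^T=o(T)$. ∎

## 7 Conclusion/Future Work

Square-root fairness regret survives any fixed number of merged states, but each merge costs a factor $N/K$ and lengthens an initial $T^{2/3}$ regime. Holding each draw for $2m+1+z$ steps removes this cost. With fresh draws at every step and no bound on the number of merges, the square-root rate is lost.

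We have not determined the sharp dependence on $S$ and $\epsilon$, and our lower-bound constant decays at least exponentially in $m$. The estimator also solves a non-convex fit, although its dimension does not grow with $N$ or $T$. Sharp constants, a convex estimator, and budgets above $N/2$ are left for future work.

## References

[1] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 1997.

[2] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983. See also [21].

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957. See also [6].

[4] Z. Chen, K. Cai, Z. Chen, J. Zhang and J. C. S. Lui. Merit-based fair combinatorial semi-bandit with unrestricted feedback delays. arXiv:2407.15439, 2024.

[5] V. Farias, A. Li, T. Peng and A. Zheng. Markovian interference in experiments. arXiv:2206.02371, 2022.

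[6] E. Seneta. *Non-negative Matrices and Markov Chains*, Chapter 3. Springer, 1981.

[7] E. J. Gilbert. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 1959.

[8] P. Glynn, R. Johari and M. Rasouli. Adaptive experimental design with temporal interference: a maximum likelihood approach. arXiv:2006.05591, 2020.

[9] G. Golub and J. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, 1969.

[10] C. Herlihy, A. Prins, A. Srinivasan and J. Dickerson. Planning to fairly allocate: probabilistic fairness in the restless bandit setting. *KDD*, 2023.

[11] T. Hira, V. Boone, U. Ayesta and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

[12] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023. arXiv:2110.12343.

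[13] Y. Kang, A. Sawyer, P. Griffin and V. Prabhu. Modelling adherence behaviour for the treatment of obstructive sleep apnoea. *European J. Oper. Res.*, 2016.

[14] F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.*, 2004.

[15] D. Li and P. Varakantham. Efficient resource allocation with fairness constraints in restless multi-armed bandits. *UAI*, 2022.

[16] A. Mate, J. Killian, H. Xu, A. Perrault and M. Tambe. Collapsing bandits and their application to public health interventions. *NeurIPS*, 2020.

[17] H. Mori. Transport, collective motion, and Brownian motion. *Progr. Theoret. Phys.*, 1965.

[18] R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. *ALT*, 2012.

[19] S. Sharma, S. Jain and S. Dhamal. Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback. arXiv:2605.00762, 2026.

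[20] A. Sood, S. Jain and S. Gujar. Fairness of exposure in online restless multi-armed bandits. *AAMAS*, 2024. arXiv:2402.06348.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.

[22] K. Wang, L. Xu, A. Taneja and M. Tambe. Optimistic Whittle index policy: online learning for restless bandits. *AAAI*, 2023.

[23] L. Wang, Y. Bai, W. Sun and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021. arXiv:2103.02735.

[24] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[25] R. Zwanzig. Memory effects in irreversible thermodynamics. *Phys. Rev.*, 1961.
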